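# Is SP Harder Than BP?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tu, Mao and Zhao suggested that there may be no Markov random field (MRF) formalism under which belief propagation (BP) is survey propagation (SP). We prove a complexity lower bound in this direction. For weighted SP with a fixed rational parameter $\gamma<1$, finding a fixed point to inverse-polynomial accuracy is PPAD-complete on satisfiable $k$-SAT formulas of unbounded variable degree. This holds for $k=3$ when $\gamma\ge0.99$, and for every fixed $k\ge4$ when $\gamma\ge\min\{0.93,\,6/(k-2)\}$. It also holds for unweighted SP when the variables of degree one send a uniformly random value. Consequently, in these cases and unless PPAD $\subseteq$ PLS, no polynomial-time construction gives an MRF all of whose approximate BP fixed points can be efficiently converted into approximate SP fixed points.

## I. INTRODUCTION

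Survey propagation [1] is a message-passing algorithm, derived by the cavity method, that solves random $k$-SAT problems remarkably close to the satisfiability threshold. It belongs to a family SP($\gamma$), $0\le\gamma\le1$, of weighted algorithms [2], [3], in which SP(0) is belief propagation and SP(1) is the original SP. One iterates such an algorithm until its messages are nearly fixed, and then uses them to assign variables.

The relation between SP and BP has been studied mainly by comparing update equations. For $k$-SAT, SP and SP($\gamma$) are obtained from BP on an enlarged MRF when the BP messages are initialized in a special form [3], [4]. Auxiliary models for more general problems appear in [5]. Tu, Mao and Zhao [6], [7] call the special form *state decoupling*. They show that, in their formalism, BP need not preserve it outside $k$-SAT, and that enforcing it need not yield SP. They close [6] by suggesting that a suitable MRF may not exist in general. Their arguments concern one particular MRF, so they leave open that a better one would need no state decoupling at all.

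In this paper we compare the two algorithms through the cost of finding a fixed point. BP fixed points are stationary points of the Bethe free energy [8], and can be sought by descent [9]. Shin [10] turned this into a fully polynomial approximation scheme for sparse binary models with bounded potentials, and proposed the technique as a way to study the complexity of the cavity method. We show that, unless PPAD $=$ FP, there is no such scheme for SP($\gamma$) when

$$
k=3,\ \ 0.99\le\gamma\le1,\qquad\text{or}\qquad k\ge4,\ \ \min\Big\{0.93,\frac6{k-2}\Big\}\le\gamma\le1. \tag{1}
$$

More precisely, the problem is PPAD-complete for each fixed $k$ and rational $\gamma$ in this range. For $\gamma=1$ we prescribe boundary messages, since otherwise the zero vector is a fixed point. The result concerns worst-case formulas with unbounded variable degrees, and inverse-polynomial accuracy. We know of no earlier PPAD-hardness result for SP.

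Here PPAD is the class of search problems represented by Brouwer's theorem [11], and PLS is the class represented by local search. The inclusion PPAD $\subseteq$ PLS is equivalent to PPAD $=$ CLS [12], and is believed to be false. If it is false, then in the range (1) no efficiently constructed MRF, local or not, has only BP fixed points from which SP fixed points can be efficiently recovered.

The reason for the difference is the joker. In BP, the weights of a variable's two values sum to one. In SP, warnings arriving equally from both sides raise both weights at the joker's expense. We use this to build minimizing as well as maximizing players inside one formula.

Our proof starts from the PPAD-hardness of quadratic min-max optimization, proved by Bernasconi, Castiglioni, Celli and Hollender [13] and independently in [14]. Enforcing a linear relation through an opposing player is an idea from the copy gadget of [15]. Mean-field gadgets are familiar from counting complexity (see, e.g., [16]).

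Section II defines the problems. Section III builds formulas on which SP solves prescribed mean-field equations. Section IV proves the hardness theorem, Section V derives the consequence for BP, and Section VI concludes.

## II. SP FIXED POINTS AND MIN-MAX PROBLEMS

Fix $k\ge3$ and a rational $\gamma\in(0,1]$. Constants, including those in $O(\cdot)$, depend only on $k$ and $\gamma$.

A formula is a set $C$ of clauses, each with $k$ literals on distinct variables. For each literal $\ell$ of a clause $c$ there is a message $\eta_{c\to\ell}\in[0,1)$, the probability that $c$ warns $\ell$ to be true. The *field* on $\ell$ is

$$H_\ell:=-\sum_{c\ni\ell}\log(1-\eta_{c\to\ell}),$$

and $H_{\ell\setminus c}$ is the same sum without the term of $c$.

Put $Q=e^{-H_{\ell\setminus c}}$ and $P=e^{-H_{\neg\ell}}$. In the token-passing form of SP($\gamma$) [7, (9)–(11)], the literal $\ell$ sends to $c$ the tokens {false}, {true} and {false, true} with weights $Q(1-\gamma P)$, $P(1-\gamma Q)$ and $\gamma PQ$. The normalized weight of {false} is

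$$
\lambda_{\ell\to c}=\psi(H_{\ell\setminus c},H_{\neg\ell}),\qquad
\psi(h,h'):=\frac{e^{h'}-\gamma}{e^h+e^{h'}-\gamma}. \tag{2}
$$

The SP update is the rational map

$$\Phi(\eta)_{c\to\ell}:=\prod_{\ell'\in c\setminus\{\ell\}}\lambda_{\ell'\to c}.$$

A message vector $\eta$ is an *$\varepsilon$-fixed point* if $\|\eta-\Phi(\eta)\|_\infty\le\varepsilon$.

A *leaf* is a variable that occurs in only one clause. For $\gamma<1$, rule (2) makes a leaf send $\omega:=(1-\gamma)/(2-\gamma)$. **For $\gamma=1$ we adopt the boundary condition that every leaf sends $\omega:=1/2$ instead.** That is, it passes a uniformly random singleton token. In both cases $0<\omega\le1/2$.

Let $\sigma(t)=1/(1+e^{-t})$. For $h,h'\ge0$, the denominator in (2) is at least $\max(e^h,e^{h'})$. Direct calculation then gives

$$
|\partial_h\psi|\le1,\qquad|\partial_{h'}\psi|\le1,\qquad|\psi(h,h')-\sigma(h'-h)|\le e^{-h}. \tag{3}
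$$

**Lemma 1:** For rational $\varepsilon\in(0,1)$, an $\varepsilon$-fixed point always exists, and finding one is in PPAD.

*Proof:* The map $(1-\varepsilon/2)\Phi$ sends the cube $[0,1-\varepsilon/2]^{k|C|}$ into itself. It is computable in polynomial time, and by (3) it is $O(|C|/\varepsilon)$-Lipschitz there. Finding a point that such a map moves by at most $\varepsilon/2$ is a total problem in PPAD [11], [17]. Any such point is an $\varepsilon$-fixed point of $\Phi$. ∎

We now state the problem from which we reduce. Let $f$ be a polynomial on $[0,1]^n$, and partition the coordinates into $I_{\max}$ and $I_{\min}$. A point $x\in[0,1]^n$ is *$\delta$-stationary* if, for all $t\in[0,1]$,

$$
\partial_if(x)(t-x_i)\le\delta\quad(i\in I_{\max}),\qquad
-\partial_if(x)(t-x_i)\le\delta\quad(i\in I_{\min}). \tag{4}
$$

**Theorem 1 ([13, Theorem 5.1]):** Finding a $\delta$-stationary point is PPAD-hard when $f$ is multilinear of degree two, its coefficients lie in $[-1,1]$, and $1/\delta$ is bounded by a polynomial in $n$.

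## III. SP AS A MEAN-FIELD SYSTEM

We use two gadgets. Each has designated literals, called *ports*, through which it is joined to the rest of the formula. The *output* of a port $\ell$ is $\lambda_\ell:=\psi(H_\ell,H_{\neg\ell})$.

A *switch* is a single variable, and both of its literals are ports. Under port fields $h$ and $h'$, its outputs are $\psi(h,h')$ and $\psi(h',h)$.

A *cell* is a gadget whose ports will all receive nearly the same field $h$. For $k\ge4$ it is again a single variable with two ports. For $k=3$ it is a *core clause* $(v_1\vee v_2\vee v_3)$ with ports $\neg v_1,\neg v_2,\neg v_3$. When the port fields equal $h$ and the core messages are exact, every port has output

$$
\varphi(h):=\begin{cases}\psi(h,h),&k\ge4,\\ \psi\big(h,\,-\log(1-\psi(0,h)^2)\big),&k=3.\end{cases} \tag{5}
$$

We couple large populations of these gadgets through a polynomial. Its coordinates $z$ consist of pairs $(s,\bar s)$, one pair for each population of switches, and single coordinates $w$, one for each population of cells. For any polynomial, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients.

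**Lemma 2:** Let $E(z)$ have degree at most $k-1$ and non-negative, polynomial-time computable coefficients, with all linear coefficients positive. Let $N$ be a positive integer such that $\partial_wE=O(N)$ on the unit cube for every cell coordinate $w$. Let $\zeta\in(0,1)$.

One can construct a formula $C$, satisfied by the all-true assignment, in time polynomial in the description of $E$ and in $\|E\|$, $N$ and $1/\zeta$. From any $(1/|C|)$-fixed point of SP on $C$, one can compute in polynomial time a point $z$ of the unit cube at which, for all coordinates,

$$
|s-\psi(\partial_sE,\partial_{\bar s}E)|\le\zeta,\qquad
|\bar s-\psi(\partial_{\bar s}E,\partial_sE)|\le\zeta,\qquad
|w-\varphi(\partial_wE/N)|\le\zeta. \tag{6}
$$

*Proof:* Let $M$ be a large multiple of 6. We assign to each coordinate $z_j$ a class $L_j$ of $n_j$ ports.

- For a pair $(s,\bar s)$, take $M$ switches. Their positive literals form the class of $s$, and their negative literals form the class of $\bar s$.
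- For a coordinate $w$, take enough cells to have $MN$ ports, and put all these ports in one class.

A *weak clause* on ports $\ell_1,\dots,\ell_d$, where $1\le d\le k-1$, consists of these ports, a new variable $v_0$, and $k-1-d$ new leaves. The variable $v_0$ also occurs positively in $m$ further clauses and negatively in one further clause. Each of these is completed by $k-1$ new leaves. All leaves occur positively, and so does $v_0$ in the weak clause. Put

$$h_*:=-\log(1-\omega^{k-1}),\qquad \xi:=\psi(mh_*,h_*)=\Theta(e^{-mh_*}).$$

Thus $\xi$ can be placed within a constant factor of any small target, with $m=O(\log(1/\xi))$.

Consider each non-constant monomial $Jz_{j_1}\cdots z_{j_d}$ of $E$, and each tuple in $L_{j_1}\times\dots\times L_{j_d}$ whose variables are distinct. Place on this tuple a positive number of weak clauses that is within 2 of

$$\frac{MJ}{n_{j_1}\cdots n_{j_d}\;\xi\,\omega^{k-1-d}}. \tag{7}$$

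Finally, add disjoint clauses of leaves until $|C|\ge\xi^{-3}$. Every clause contains a positive literal, so the all-true assignment satisfies $C$. Since the linear coefficients are positive, no gadget variable is a leaf.

Now take a $(1/|C|)$-fixed point, and let $z_j$ be the average of $\lambda_\ell$ over $\ell\in L_j$. Consider a weak clause $c$ on $\ell_1,\dots,\ell_d$. The $m+1$ further clauses send to its variable $v_0$ messages within $\xi^3$ of $\omega^{k-1}\le1/4$. By (3),

$$\lambda_{v_0\to c}=\xi+O(m\xi^3)=\xi+O(\xi^2).$$

Hence $\eta_{c\to\ell_i}=O(\xi)$ for each $i$, and (3) gives $\lambda_{\ell_i\to c}=\lambda_{\ell_i}+O(\xi)$. Using the update rule once more,

$$-\log(1-\eta_{c\to\ell_i})=\xi\,\omega^{k-1-d}\Big(\prod_{i'\ne i}\lambda_{\ell_{i'}}+O(\xi)\Big).$$

By (7), the clauses on one tuple together contribute to $H_{\ell_i}$ the amount

$$\frac{MJ}{n_{j_1}\cdots n_{j_d}}\prod_{i'\ne i}\lambda_{\ell_{i'}}+O\big((1+J)\xi\big).$$

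Fix $\ell\in L_j$. Sum the main term over all monomials, all positions $i$, and all tuples with $\ell_i=\ell$. If tuples with a repeated variable were included, the sum would be exactly $(M/n_j)\,\partial_jE(z)$. For each monomial and position, these tuples form a fraction $O(1/M)$ of the total. Ports occur only in weak clauses. So, if $E$ has $T$ monomials,

$$H_\ell=\frac M{n_j}\,\partial_jE(z)+O\Big(\frac{\|E\|}M+\xi\,(T+\|E\|)(MN)^k\Big). \tag{8}$$

Choose $M$, and then $1/\xi$, polynomially large, so that $\xi$ and the error in (8) are at most a small constant times $\zeta$.

For switches, and for cells with $k\ge4$, (3) now shows that each port output is within $\zeta$ of the value stated in (6). For $k=3$, the port fields of a cell are $O(1)$. The messages $\lambda_{v_i\to c}=\psi(0,H_{\neg v_i})$ into its core clause, and hence the messages out of it, are therefore bounded away from 1. All the maps composed in (5) are Lipschitz in that range, and the same conclusion follows. Averaging over each class gives (6). ∎

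The field on a cell cannot be negative, and its response $\varphi$ has bounded slope. To make a population of cells respond sharply, we feed its output back to it with critical strength. The next lemma shows that this feedback leaves a strictly positive part $\theta$ of the field unused. We can later vary that part in either direction. This is the only place where the range (1) is needed.

**Lemma 3:** Assume (1). There are an integer $r$ with $1\le r\le k-2$, and polynomial-time computable constants $p,\theta>0$ and $w_0\in(0,1)$, with the following property. For all sufficiently small $\tau>0$ and all $h\ge0$, the function

$$U(h):=h-\theta-p\,\varphi(h)^r$$

satisfies

$$
\varphi(h)\ge w_0-3\tau\ \Rightarrow\ U(h)\ge-O(\tau^2),\qquad
\varphi(h)\le w_0+3\tau\ \Rightarrow\ U(h)\le O(\tau^2). \tag{9}
$$

*Proof:* Write $g=\varphi^r$. We will show that $\varphi'>0$ on $(0,\infty)$, and that $g'$ attains its maximum over $[0,\infty)$ at a point $h_0>0$ with

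$$\theta:=h_0-g(h_0)/g'(h_0)>0.$$

Given this, put $p=1/g'(h_0)$ and $w_0=\varphi(h_0)$. Then $U$ is non-decreasing, and $U(h_0)=U'(h_0)=0$. If $\varphi(h)\ge w_0-3\tau$, then $h\ge h_0-O(\tau)$, and so $U(h)\ge-O(\tau^2)$. The other implication is symmetric.

*Case $k\ge4$.* With $u=\gamma e^{-h}$,

$$\varphi=\frac{1-u}{2-u},\qquad\varphi'(h)=\frac u{(2-u)^2},\qquad g'(h)=\frac{ru(1-u)^{r-1}}{(2-u)^{r+1}}.$$

For $r\ge2$ and $0<u<1$, the derivative of the last expression in $u$ has the sign of $2-ru-u^2$. The expression is therefore maximal at the positive root $u_0$ of this quadratic, and $u_0<2/r$. Taking $h_0=\log(\gamma/u_0)$ gives

$$\theta=\log\frac\gamma{u_0}-\frac{(1-u_0)(2-u_0)}{2-u_0^2}.$$

The last fraction lies in $(0,1)$, so $\theta>0$ also implies $h_0>0$.

- If $\gamma\ge6/(k-2)$, take $r=k-2$. Then $\theta>\log3-1>0$.
- If $\gamma\ge0.93$, take $r=2$. Then $u_0=\sqrt3-1$ and $\theta>0.239-0.233>0$.

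*Case $k=3$.* Take $r=1$. Put

$$t=e^{-h},\qquad\nu=1-\gamma\in[0,0.01],\qquad\alpha=3-6\nu,\qquad\beta=1-3\nu+3\nu^2,\qquad X=\frac3t+\beta t.$$

Substituting $\psi(0,h)=(1-\gamma t)/(1+\nu t)$ into (5) gives

$$3\varphi(h)=\frac{3-2\alpha t+3\beta t^2}{3-\alpha t+\beta t^2},\qquad3\varphi'(h)=\frac{\alpha X-12\beta}{(X-\alpha)^2}.$$

As $h$ increases from 0, $X$ increases from $3+\beta>\alpha$ to infinity. Since

$$\alpha(3+\beta)-12\beta=3\nu-9\nu^2-18\nu^3\ge0,$$

we have $\varphi'(h)>0$ for $h>0$.

The sign of $\varphi''$ is that of $24\beta-\alpha^2-\alpha X$. Hence $\varphi'$ increases up to some $h_0\ge0$ and decreases afterwards. The function $h\varphi'-\varphi$ has derivative $h\varphi''$, so it too is maximal at $h_0$. It is non-positive at 0. It therefore suffices to find one point where it is positive.

Take $t=2/3$, so that $h>0.4$. At this point

$$3\varphi\le\frac{1/3+4\nu+4\nu^2}{13/9}<0.26,\qquad
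3\varphi'=\frac{7/2-\nu-18\nu^2-12\nu^3}{(13/6+4\nu+2\nu^2)^2}>0.71,$$

and $0.4\cdot0.71>0.26$.

In both cases $e^{-h_0}$ is algebraic, so the constants are computable in polynomial time. ∎

## IV. THE REDUCTION OF MIN-MAX TO SP

Let $f$ and $\delta\le1$ be as in Theorem 1. Choose an integer $1/\rho$ equal to a sufficiently large constant times $\lceil n^3/\delta\rceil$.

Each $i\in I_{\max}$ receives one switch coordinate $x_i$. Each $i\in I_{\min}$ receives three switch coordinates $a_i^+,a_i^-,b_i$ and two cell coordinates $w_i^+,w_i^-$. We rescale the latter as

$$y_i^\pm:=(w_i^\pm-w_0)/\rho^2.$$

The intended values are $y_i^+=x_i$ and $y_i^-=1-x_i$. At the outset we know only that $|y_i^\pm|\le\rho^{-2}$.

Form a polynomial $R$ from $-f$ in two steps. First write $y_i^+$ for $x_i$ whenever $i\in I_{\min}$. Then replace each term $-Jy_i^+y_j^+$ with $J>0$ by $Jy_i^+y_j^--Jy_i^+$.

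The polynomial $R$ is multilinear and quadratic, and it equals $-f$ at the intended values. Products of two cell coordinates have non-negative coefficients in it. Also $\|R\|\le\Lambda:=2(n+1)^2$. Put $A:=2\Lambda/\rho^2$ and

$$G:=R+A\sum_{i\in I_{\min}}\Big(2a_i^+y_i^++2a_i^-y_i^-+(1-2b_i)(y_i^++y_i^--1)\Big). \tag{10}$$

Lemma 2 requires non-negative coefficients. Expand $G$ in the switch coordinates $s$ and the unscaled cell coordinates $w$. Every quadratic term with a negative coefficient contains a switch coordinate; replace one such factor $s$ by $1-\bar s$, and expand. Then do the same to every negative linear term in a switch coordinate, and discard the constant term.

The resulting polynomial $G^+$ agrees with $G$, up to a constant, when every $\bar s$ equals $1-s$. Its only negative coefficients are those of linear terms in cell coordinates. Moreover $\|G^+\|=O(n^3\rho^{-4})$. Define

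$$E:=\rho^{-7}\sum_w\Big(\theta w+\frac{p\,w^{r+1}}{r+1}\Big)+\rho^{-2}G^++\rho^{-1}\sum_s(s+\bar s),\qquad N:=\rho^{-7},\qquad\zeta:=\rho^{10}. \tag{11}$$

The coefficient of each $w$ in $E$ is at least $\rho^{-7}(\theta-O(n^3\rho))>0$. The degree of $E$ is at most $r+1\le k-1$. On the unit cube, $\partial_wE/N\le\theta+p+O(n^3\rho)$. So Lemma 2 applies.

**Lemma 4:** Suppose $z$ satisfies (6) for the data (11). Then every switch coordinate $s$ and every scaled cell coordinate $y$ satisfy

$$\partial_sG\ge\rho\ \Rightarrow\ s=O(\zeta),\qquad\partial_sG\le-\rho\ \Rightarrow\ s=1-O(\zeta), \tag{12}$$

$$y\ge-2\ \Rightarrow\ \partial_yG\ge-O(\rho),\qquad y\le2\ \Rightarrow\ \partial_yG\le O(\rho). \tag{13}$$

*Proof:* For a switch, the fields $h=\partial_sE$ and $h'=\partial_{\bar s}E$ are both at least $1/\rho$. By (3) and (6),

$$s=\sigma(h'-h)+O(\zeta),\qquad\bar s=1-s+O(\zeta).$$

Replacing every $\bar s$ by $1-s$ therefore changes each first derivative of $G^+$ by $O(n^3\rho^{-4}\zeta)=O(\rho^5)$. Hence

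$$h-h'=\rho^{-2}\big(\partial_sG+O(\rho^5)\big).$$

Since $e^{-1/(2\rho)}=O(\zeta)$, this proves (12).

For a cell, put $h=\partial_wE/N\ge0$. Using $\partial_wG=\rho^{-2}\partial_yG$, we get

$$h=\theta+pw^r+\rho^3\partial_yG+O(\rho^{10}).$$

By (6), $|w-\varphi(h)|\le\rho^{10}$. Thus $U(h)=\rho^3\partial_yG+O(\rho^{10})$. If $y\ge-2$, then $\varphi(h)\ge w_0-3\rho^2$, and (9) with $\tau=\rho^2$ gives $U(h)\ge-O(\rho^4)$. This is the first half of (13). The second half is symmetric. ∎

We can now prove the main result.

**Theorem 2:** Fix $k$ and a rational $\gamma$ satisfying (1), with the boundary condition of Section II if $\gamma=1$. Finding an $\varepsilon$-fixed point of SP($\gamma$) on a $k$-SAT formula $C$ is PPAD-complete. It remains hard when $\varepsilon=1/|C|$ and the all-true assignment satisfies $C$.

*Proof:* Membership is Lemma 1. For hardness, construct the formula of Lemma 2 from the data (11). This takes polynomial time. Any $(1/|C|)$-fixed point yields a point $z$ satisfying (12) and (13).

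We first show that the cells take their intended form. Fix $i\in I_{\min}$ and drop it from the notation. By (10),

$$\partial_{a^\pm}G=2Ay^\pm,\qquad\partial_bG=-2A(y^++y^--1),\qquad\partial_{y^\pm}G=\partial_{y^\pm}R+A(2a^\pm+1-2b). \tag{14}$$

We also have $|\partial_{y^\pm}R|\le\Lambda\rho^{-2}=A/2$ and $A\zeta=O(\rho)$.

1. Suppose $y^+<-\rho$. Then $a^+=1-O(\zeta)$ by (12), so $\partial_{y^+}G\ge A/2-O(\rho)$. This contradicts the second half of (13). The same applies to $y^-$. Hence $y^\pm\ge-\rho$.

2. Suppose $y^++y^->1+\rho$. Then $b=1-O(\zeta)$. One of the two coordinates, say $y^+$, exceeds $1/2$, so $a^+=O(\zeta)$. Thus $\partial_{y^+}G\le-A/2+O(\rho)$, contradicting the first half of (13). Hence $y^++y^-\le1+\rho$. With step 1 this gives $|y^\pm|\le2$, and so $\partial_{y^\pm}G=O(\rho)$.

3. Suppose $y^++y^-<1-\rho$. Then $b=O(\zeta)$, so $\partial_{y^+}G\ge A/2-O(\rho)$. This contradicts step 2.

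For each $i\in I_{\min}$ we can therefore compute a rational $x_i\in[0,1]$ with

$$y_i^+=x_i+O(\rho),\qquad y_i^-=1-x_i+O(\rho).$$

Together with the switch coordinates $x_i$, $i\in I_{\max}$, this defines a point $x\in[0,1]^n$. We show that it is $\delta$-stationary.

The first derivatives of $R$ are $\Lambda$-Lipschitz in the maximum norm. For $i\in I_{\max}$ this gives

$$\partial_if(x)=-\partial_{x_i}G+O(n^2\rho). \tag{15}$$

For $i\in I_{\min}$ it gives $\partial_{y_i^+}R-\partial_{y_i^-}R=-\partial_if(x)+O(n^2\rho)$. Combining this with (14) and $\partial_{y_i^\pm}G=O(\rho)$, we obtain

$$\partial_if(x)=2A(a_i^+-a_i^-)+O(n^2\rho). \tag{16}$$

If $|\partial_if(x)|\le\delta$, condition (4) holds at $i$. Otherwise there are two cases.

Let $i\in I_{\max}$. By (15) and (12), $\partial_if(x)>\delta$ forces $x_i=1-O(\zeta)$, and $\partial_if(x)<-\delta$ forces $x_i=O(\zeta)$.

Let $i\in I_{\min}$. If $\partial_if(x)>\delta$, then (16) gives $2Aa_i^+>\delta/2$. This forces $y_i^+\le\rho$, because otherwise (12) would give $Aa_i^+=O(\rho)$. So $x_i=O(\rho)$. Likewise, $\partial_if(x)<-\delta$ forces $y_i^-\le\rho$, and so $x_i=1-O(\rho)$.

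In both cases $x_i$ is within $O(\rho)$ of the endpoint that its player prefers. Since $|\partial_if|\le n$, the left side of (4) is at most $O(n\rho)\le\delta$. Theorem 1 completes the proof. ∎

## V. THE CONSEQUENCE FOR MRF FORMALISMS

As in [6], we describe an MRF by a Forney graph, with half edges summed out. Each edge $e$ joins two distinct vertices and has a finite alphabet $S_e$. Each vertex $v$ has a non-negative rational function $f_v$ of the states on its edges. This function is given as a table and is not identically zero. A function of large degree, such as a left function of [6], may be written as a chain of small tables.

A message $m_{e\to v}$ is a positive probability vector on $S_e$. For $e=uv$, the normalized BP update is

$$\mathcal B(m)_{e\to v}(s)\ \propto\sum_{x:\,x_e=s}f_u(x)\prod_{e'\ni u,\ e'\ne e}m_{e'\to u}(x_{e'}).$$

As for SP, an $\varepsilon$-fixed point satisfies $\|m-\mathcal B(m)\|_\infty\le\varepsilon$.

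The next lemma is the familiar descent argument of [8]–[10], with the edge marginals eliminated as in [9]. We claim no novelty for it, and include a proof to cover tables with zeros.

**Lemma 5:** Finding an $\varepsilon$-fixed point of BP, with $\varepsilon\in(0,1)$ given in binary, is in PLS.

*Proof:* For each edge, let $K_e(s,t)=(1-\varepsilon/2)[s=t]+\varepsilon/(2|S_e|)$. Entries of $K_e$ differ by a factor of at most $W:=2\max_e|S_e|/\varepsilon$. For positive distributions $\alpha,\beta$ on $S_e$, define

$$g_e(\alpha,\beta):=\min_\pi\sum_{s,t}\pi(s,t)\log\frac{\pi(s,t)}{\alpha(s)\beta(t)K_e(s,t)},$$

where $\pi$ ranges over the couplings of $\alpha$ and $\beta$. By matrix scaling [18], the minimizer is $\alpha(s)\beta(t)K_e(s,t)/(m(s)m'(t))$ for positive vectors satisfying

$$m=K_e(\beta/m'),\qquad m'=K_e(\alpha/m). \tag{17}$$

Their directions are unique. The gradient of $g_e$ is $(-\log m,-\log m')$, up to additive constants.

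Each map in (17) contracts Hilbert's projective metric by a factor of at most $(W-1)/(W+1)$ [18]. The entries of $m$, and those of $m'$, differ by a factor of at most $W$. Changing $\alpha$ or $\beta$ by $\Delta$ in $\ell_1$ therefore moves the corresponding right side of (17) by at most $2W^2\Delta$ in that metric. Hence the gradient of $g_e$ is $O(W^3)$-Lipschitz. A positive matrix can be scaled to prescribed marginals in time polynomial in the number of bits of accuracy [19]. So $g_e$ and its gradient can be computed to polynomially many bits in polynomial time.

Let $\mu_v$ be a positive distribution on the support of $f_v$, with edge marginals $\mu_{v,e}$. Put

$$F(\mu):=\sum_v\sum_x\mu_v(x)\log\frac{\mu_v(x)}{f_v(x)}+\sum_{e=uv}g_e(\mu_{u,e},\mu_{v,e}).$$

Let $m_{e\to u}$ and $m_{e\to v}$ be the normalized solutions of (17) for $(\alpha,\beta)=(\mu_{u,e},\mu_{v,e})$. Let $\hat\mu_v\propto f_v\prod_{e\ni v}m_{e\to v}$, and let $D=\sum_v\|\hat\mu_v-\mu_v\|_1^2$. Use convexity for the first sum in $F$ and smoothness for the second, followed by Pinsker's inequality. For some $L\ge1$ polynomial in $W$ and the input size,

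$$F(\mu+t(\hat\mu-\mu))\le F(\mu)-t\sum_v\mathrm{KL}(\mu_v\|\hat\mu_v)+Lt^2D\le F(\mu)-\frac{tD}2+Lt^2D.$$

The step $t=1/(4L)$ thus lowers $F$ by at least $D/(16L)$.

Put $\kappa=\varepsilon/(8W)$. Take as PLS solutions the positive $\mu$ on a grid, with rounded $F$ as the cost and the rounded step as the only neighbor. The function $F$ is $\frac12$-Hölder with an at most exponential constant. So polynomially many bits suffice for every local optimum to satisfy $D\le\kappa^2$.

Consider such a $\mu$. The vector $\hat\mu_{u,e}/m_{e\to u}$ is proportional to $\mathcal B(m)_{e\to v}$. Hence the normalization of $\mu_{u,e}/m_{e\to u}$ is within $2W\kappa=\varepsilon/4$ of $\mathcal B(m)_{e\to v}$. By (17), applying $K_e$ to this normalization gives $m_{e\to v}$, and doing so changes each entry by at most $\varepsilon/2$. Thus $m$ is a $(3\varepsilon/4)$-fixed point. Its entries are at least $1/W$, so rounding it to polynomially many bits gives an $\varepsilon$-fixed point. ∎

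Call a pair of polynomial-time algorithms a *fixed-point formalism* for SP($\gamma$) if it works as follows.

- The first algorithm maps a $k$-SAT formula $C$ to a Forney graph and an accuracy $\varepsilon'$, which may be exponentially small.
- The second maps $C$ and any $\varepsilon'$-fixed point of BP on that graph to a $(1/|C|)$-fixed point of SP($\gamma$) on $C$.

The graph need not resemble the formula, its alphabets may grow with $|C|$, and the second algorithm need not be linear or local.

**Theorem 3:** Under the assumptions of Theorem 2, SP($\gamma$) has no fixed-point formalism unless PPAD $\subseteq$ PLS.

*Proof:* A fixed-point formalism reduces the PPAD-hard problem of Theorem 2 to the PLS problem of Lemma 5. ∎

Theorem 3 is consistent with [3], [4], [6] and [7]. Those works recover SP from BP messages of a special form, and make no such claim for the other BP fixed points. The theorem shows that, unless PPAD $\subseteq$ PLS, some restriction on the messages remains necessary under every efficient change of MRF.

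## VI. CONCLUSION

We have shown that SP($\gamma$) fixed points are as hard to approximate as general Brouwer fixed points in the range (1), with boundary messages prescribed when $\gamma=1$. This range contains every fixed rational $\gamma\in(0,1)$ once $k$ is large enough. In it, no damping, scheduling or initialization of SP can guarantee convergence in polynomial time unless PPAD $=$ FP. The doubt raised by Tu, Mao and Zhao is thereby confirmed in the sense of Theorem 3, and already for $k$-SAT, the case in which SP is usually said to be BP.

Our formulas have large degrees and many short cycles, and the result says nothing about random formulas. We have not treated constant accuracy or graph coloring. Nor have we located the transition in $\gamma$: for each $k$, the problem is a BP problem at $\gamma=0$ and is PPAD-complete from a value of order at most $1/k$ onward. Whether it lies in PLS for all sufficiently small $\gamma>0$ remains open.
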